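# A Sharp Cardinality Threshold for Sparse Graphical Model Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the number of nonzero entries is sometimes the only regularization used when a Gaussian graphical model is fitted by pseudo-likelihood. With $n$ samples of $p>n$ variables, we ask how many edges $k$ such a bound may allow. A minimizer exists exactly when $k<n(n+1)/2$. We prove a finite-sample error bound at the usual sparse rate for $k$ up to order $n^2/\log^2p$, with no restriction on degrees. When $\log n\ll\log p\ll n$ and the true graph is sufficiently sparse, we show that the estimator fails abruptly at $k\sim n^2/8$. Below this budget every minimizer is consistent. Above it, every minimizer spends almost all its edges on one spurious near-clique, whose diagonal entries grow as an explicit power of $p$. The Gaussian likelihood under the same constraint remains consistent up to $k\sim n^2/2$. For a given budget, the pseudo-likelihood therefore needs asymptotically twice as many samples.

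## 1 Introduction

We study the estimation of a precision matrix through the cardinality-constrained problem

$$
\begin{aligned}
\min_{W=W^T,\ w_{ii}>0}\quad & F(W):=\sum_{i=1}^p\Big(-\log w_{ii}+\frac{\|Aw_i\|^2}{w_{ii}}\Big)\\
\text{s.t.}\quad & \|W\|_0\le K:=p+2k .
\end{aligned}\tag{1}
$$

Here $A=X/\sqrt n$, the matrix $X\in\mathbb R^{n\times p}$ holds the data, and $w_i$ is the $i$th row of $W$, written as a column vector. The objective is the Gaussian pseudo-likelihood [3], and the constraint allows $k$ edges.

Bergamaschi, Cristofari, Kungurtsev and Rinaldi [1] use (1) to test their probabilistic iterative hard thresholding method. They obtain it from the estimator of Behdin, Chen and Mazumder [2] by turning an $\ell_0$ penalty into a constraint. They also discard a ridge penalty, having observed that the constraint dominates it. Their experiment has 191 samples and thousands of edges, so a single row could receive enough neighbors to fit its variable exactly. This raises the question we answer: *up to which budget does the cardinality constraint alone regularize the problem?*

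For a fixed graph, existence of the maximum likelihood estimator is well studied [4, 5, 6]. Roycraft and Rajaratnam [7] treat the pseudo-likelihood and find that the two criteria have the same existence threshold on the usual graph families. Error bounds have been developed separately. Rothman et al. [8] obtain a squared error of order $k\log p/n$ for an $\ell_1$-penalized inverse correlation matrix, by a local argument that requires $k=o(n/\log p)$. The analyses in [2, 9] concern penalized or $\ell_1$-minimizing estimators and assume that the true matrix has sparse rows. These results do not describe (1) at budgets of order $n^2$.

We first prove an error bound for (1), valid for all $p>n$ and for $k$ up to order $n^2/\log^2p$. We then determine where (1) fails, and compare it with the constrained likelihood problem

$$
\min\{\ell(W):=\operatorname{tr}(A^TAW)-\log\det W:\ W\succ0,\ \|W\|_0\le p+2k\}.\tag{2}
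$$

If $\log n\ll\log p\ll n$ and the true graph has $o(n/\log p)$ edges, the behavior in spectral norm is as follows.

| Edge budget | Pseudo-likelihood (1) | Likelihood (2) |
|---|---|---|
| $k\le(1/8-\epsilon)n^2$ | consistent | consistent |
| $(1/8+\epsilon)n^2\le k\le(1/2-\epsilon)n^2$ | error grows as a power of $p$ | consistent |
| $k\ge n(n+1)/2$ | no minimizer | no minimizer |

The transition comes from two competing ways of fitting noise. A spurious correlation lowers $F$ by about $8\log p/n$ and costs one edge. A near-dependence among $m$ columns improves $m$ rows at once, and lowers $F$ by about $4\log p/(n-m)$ per edge. These returns are equal at $m=n/2$. The main work is to show, using the symmetry of $W$, that no other graph does asymptotically better.

Section 2 fixes notation and settles existence. Section 3 proves the finite-sample bound, and Section 4 establishes the threshold. Section 5 treats the likelihood, and Section 6 discusses what remains open.

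## 2 Background

**Definitions and Preliminaries.** Throughout, $p>n\ge2$ and the rows of $X$ are independent $N(0,\Sigma)$ vectors. The matrix $\Theta=\Sigma^{-1}$ has rows $\theta_i$, eigenvalues in $[1/\kappa,\kappa]$, and $k_0\le k$ edges, where an edge is a pair $i<j$ with a nonzero entry. A vertex is *null* if it lies on no edge of $\Theta$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $F_i(w_i)$ for the $i$th summand in (1), and

$$
S=A^TA,\qquad q_i=\frac{\|Aw_i\|^2}{w_{ii}},\qquad z_i=\frac{\|A\theta_i\|^2}{\theta_{ii}}\sim\frac{\chi_n^2}{n}.
$$

Given a feasible $W$, let $G$ be the union of the graphs of $W$ and $\Theta$, and let $d_i$ be its degrees. A vertex is *active* if $d_i\ge1$. We measure error by the Huber-type loss

$$
\mathcal E(W)=\sum_{i\text{ active}}\rho(\|w_i-\theta_i\|),\qquad \rho(t)=\min\{t,t^2\}.
$$

The omitted rows have no off-diagonal entries in either matrix. The letters $c,C$ denote positive constants that may change between occurrences.

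**Existence and Optimality Conditions.** The existence threshold follows from a counting argument in the spirit of the degeneracy bounds in [5, 7].

**Proposition 1.** *Almost surely, (1) and (2) attain their minima if $k<n(n+1)/2$, and are unbounded below otherwise.*

*Proof.* Almost surely any $n$ columns of $A$ are linearly independent. Suppose that $W\ne0$ is symmetric and $AW=0$. Each nonzero row of $W$ then has at least $n+1$ nonzero entries. By symmetry there are at least $n+1$ such rows, so $W$ has at least $n(n+1)/2$ edges.

For smaller $k$, compactness gives $\|AW\|_F^2\ge\eta\|W\|_F^2$ on the feasible set, for some $\eta>0$. Both objectives are then at least $\eta\|W\|_F-p\log\|W\|_F$. They also diverge at the boundaries of their domains, so the minima are attained.

If $k\ge n(n+1)/2$, choose $v\ne0$ with $Av=0$ and $\|v\|_0=n+1$. Both objectives tend to $-\infty$ along $I+tvv^T$. ∎

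Both objectives split over the blocks of a block diagonal matrix. We write $F_V$ and $\ell_V$ for the contributions of a block $V$. At a minimizer, rescaling that block gives $\sum_{i\in V}q_i=|V|$ for (1), and $\operatorname{tr}(S_{VV}W_{VV})=|V|$ for (2). In the latter case $W\succeq w_iw_i^T/w_{ii}$. A connected component has at most $k+1$ vertices, so in both cases

$$
q_i\le k+1\quad\text{for every }i.\tag{3}
$$

On a complete block $J$ with $|J|\le n$, both objectives are uniquely minimized by $S_{JJ}^{-1}$. For $F$, this holds because each row of $S_{JJ}^{-1}$ minimizes its own summand. If $|J|=2$ and the sample correlation is $\hat r$, the improvement over the best diagonal block is $-\log(1-\hat r^2)$ for $\ell$, and twice that for $F$.

**Gaussian Estimates.** Let $Z$ be an $n\times s$ standard Gaussian matrix. By [10, Theorem II.13], with probability at least $1-2e^{-t^2/2}$,

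$$
\big|\|Zu\|-\sqrt n\|u\|\big|\le(\sqrt s+t)\|u\|\quad\text{for all }u.\tag{4}
$$

Let $B$ be the squared sine of the angle between an isotropic Gaussian vector in $\mathbb R^n$ and an independent subspace of dimension $d$, with $1\le d<n$. Then $B\sim\mathrm{Beta}((n-d)/2,d/2)$, and for $0<t\le1$,

$$
\mathbb P(B\le t)\le n^{d-1}t^{(n-d)/2},\qquad 
\mathbb P(B\le t)\ge n^{-1}t^{(n-1)/2}\ \text{ if }d=1,\ n\ge3.\tag{5}
$$

For the upper bound, raise the second parameter to $\lceil d/2\rceil$, which makes $B$ stochastically smaller, and integrate the density. For the lower bound, the density is at least $t^{(n-3)/2}/2$.

## 3 Error Bound under the Cardinality Constraint

A row of high degree cannot be controlled through its own summand of $F$. However, most of its entries also belong to rows of low degree. This yields a growth inequality on the whole feasible set.

**Theorem 2.** *There are an absolute constant $c_1>0$ and constants $c,C$ depending only on $\kappa$ such that the following holds with probability at least $1-2/p$. For every $k$ with $\max\{k_0,1\}\le k\le\binom p2$ and*

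$$
\sqrt k\,\log(ep^2/k)\le c_1n,
$$

*every feasible $W$ satisfies*

$$
\sum_{i\text{ active}}\big(F_i(w_i)-F_i(\theta_i)\big)\ge c\,\mathcal E(W)-C\,\frac{k\log(ep^2/k)}n.\tag{6}
$$

*In particular, every minimizer of (1) satisfies $\mathcal E(W)\le Ck\log(ep^2/k)/n$.*

*Proof.* Put $D(s)=s\log(ep/s)/n$, which is increasing and concave on $[0,p]$. Apply (4) on each support of size $s$, with $t=2\sqrt{nD(s)}$. Outside an event of probability at most $2\sum_{s=1}^p(ep/s)^{-s}\le2/p$, we have

$$
\big|\|Au\|-\|\Sigma^{1/2}u\|\big|\le3\sqrt{D(\|u\|_0)}\,\|\Sigma^{1/2}u\|\quad\text{for all }u.\tag{7}
$$

Write $D_i=D(d_i+1)$ and $\delta_i=\|w_i-\theta_i\|$. The sum of $d_i+1$ over active vertices is at most $8k$, so concavity gives

$$
R:=\sum_{i\text{ active}}D_i\le 8k\log(ep^2/k)/n.
$$

Set $c_0=10^{-5}$ and $c_1=c_0/8$. Let $s_*$ be the largest integer $s\le p$ with $D(s)\le c_0$. The hypothesis gives $D(\lceil\sqrt k\rceil)\le2c_1$, so $s_*\ge\sqrt k$ and $R\le c_0s_*$. Call an active row *light* if $D_i\le c_0$, and let $H$ be the set of the other active rows. Then $|H|\le R/c_0\le s_*$.

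*Light rows.* Write $w_i=r\theta_i+u$ with $r=w_{ii}/\theta_{ii}$. The $i$th entry of $u$ vanishes, so $\theta_i^T\Sigma u=0$. Put

$$
y=\|\Sigma^{1/2}u\|/\sqrt{\theta_{ii}},\qquad t=|r-1|+y,\qquad \xi=9\sqrt{D_i}\le1/32.
$$

By (7), vectors $v,v'$ supported on $i$ and its neighbors satisfy $|v^T(S-\Sigma)v'|\le\xi\|\Sigma^{1/2}v\|\|\Sigma^{1/2}v'\|$. Since $r-1-\log r\ge(r-1)^2/(2\max\{1,r\})$, we obtain

$$
\begin{aligned}
F_i(w_i)-F_i(\theta_i)&=-\log r+(r-1)z_i+\frac{2\theta_i^TSu}{\theta_{ii}}+\frac{u^TSu}{r\theta_{ii}}\\
&\ge\frac{t^2}{4(1+t)}-2\xi t\ \ge\ \frac{\rho(t)}{16}-16\xi^2 .
\end{aligned}
$$

Also $\delta_i\le\kappa t$. With $a=\sum_{i\text{ light}}\rho(\delta_i)$, it follows that

$$
\sum_{i\text{ light}}\big(F_i(w_i)-F_i(\theta_i)\big)\ge ca-CR.\tag{8}
$$

*Rows in $H$.* Form $H'$ by adding to $H$ the $s_*$ light rows with the largest errors, or all light rows if there are fewer. Each remaining light row has $\rho(\delta_j)\le a/s_*$. Since $\delta^2\le\rho(\delta)+\rho(\delta)^2$, the squared errors of these rows sum to at most $a+a^2/s_*$.

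For $i\in H$, split $w_i=u_i+v_i$ into its parts inside and outside $H'$. The symmetry of $W-\Theta$ gives

$$
\sum_{i\in H}\|v_i\|^2\le2\kappa^2|H|+2a+2a^2/s_*.
$$

As $|H'|\le2s_*$, (7) yields

$$
\|u_i\|\le C\|Au_i\|\le C\big(\sqrt{q_iw_{ii}}+\sqrt{D_i}\|v_i\|\big).
$$

Because $w_{ii}\le\|u_i\|$, we deduce that $\|w_i\|\le C(q_i+\sqrt{D_i}\|v_i\|)$. Put $Q=\sum_{i\in H}q_i$. The Cauchy–Schwarz inequality and $R\le s_*$ now give

$$
\sum_{i\in H}\|w_i\|\le C(Q+a+R).\tag{9}
$$

For $i\in H$ we have $z_i\le CD_i$, and $\log w_{ii}\le\eta\|w_i\|+\log(1/\eta)$ for every $\eta\in(0,1)$. Hence these rows contribute at least $Q-C\eta(Q+a)-C_\eta R$ to the left side of (6). Choosing $\eta$ small and adding (8), that side is at least $c(Q+a)-CR$. By (9), $\mathcal E(W)\le C(Q+a+R)$, which proves (6).

At a minimizer the left side of (6) is nonpositive, since the active block can be replaced by that of $\Theta$. ∎

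## 4 Threshold Theory

We now allow budgets of order $n^2$, in the following regime.

**Assumption 1.** As $n\to\infty$, the constant $\kappa$ is fixed, $k_0=o(n^2/\log^2p)$, and

$$
\frac{\log p}{\log n}\to\infty,\qquad\frac{\log p}{n}\to0,\qquad\frac{\sqrt{2k}}n\to\mu\in[0,1).
$$

This assumption holds for the rest of the paper. We take $n$ large and write "whp" for "with probability tending to one". Constants may depend on $\kappa$ and $\mu$, and $o(1)$ terms are uniform over matrices and rows. Set

$$
\Lambda=\log(pn^2),\qquad x_i=\frac{d_i+1}n,\qquad\alpha(x)=\frac{x}{1-x},
$$

with $\alpha(x)=\infty$ for $x\ge1$. Then $\Lambda=(1+o(1))\log p$, and every fixed power of $n$ is $p^{o(1)}$. The graph $G$ has at most $n^2/2$ edges and $n^2$ active vertices. By (4) and a union bound, whp

$$
\max_{i,j}|S_{ij}-\Sigma_{ij}|+\max_i|z_i-1|\le C\sqrt{\Lambda/n}.\tag{10}
$$

**Accuracy Estimates.** Define the *gain* of row $i$ as

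$$
g_i=\min_{t>0}F_i(t\theta_i)-F_i(w_i)=1+\log(z_i/\theta_{ii})+\log w_{ii}-q_i.
$$

Inactive rows have $g_i\le0$, and (10) gives $g_i\le\log w_{ii}+C$ for all rows. Let $\Theta^\circ$ be $\Theta$ with the diagonal entry at each null vertex replaced by its optimal value $1/S_{ii}$. Since $z_i-1-\log z_i=O(\Lambda/n)$, every block $V$ of $W$ containing the non-null vertices satisfies

$$
F_V(\Theta^\circ)-F_V(W)=\sum_{i\in V}g_i+O(k_0\Lambda/n).\tag{11}
$$

Our first lemma bounds spurious regression fits, a subject studied in [11].

**Lemma 1.** *Whp, $g_i\le2\Lambda\alpha(x_i)$ for every feasible $W$ and every $i$. Moreover,*

$$
\|Au\|\ge n^{-2}e^{-\Lambda\alpha(x)}\|u\|\quad\text{whenever }\|u\|_0\le xn,\ x<1.\tag{12}
$$

*Proof.* Fix $i$ and a set $J\not\ni i$ of size $d\le n-2$. Put $x=(d+1)/n$ and $t=e^{-2\Lambda\alpha(x)}$, so that $t^{(n-d)/2}\le(pn^2)^{-(d+1)}$. There are at most $p^{d+1}$ such pairs $(i,J)$.

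The vector $A\theta_i$ is independent of all columns other than column $i$, because $(\Sigma\theta_i)_j=0$ for $j\ne i$. Let $B$ be its squared sine to the span of $A_J$. By (5) and a union bound, whp $B\ge t$ for all pairs. If $J$ is the neighborhood of $i$ in $G$, then $w_i/w_{ii}-\theta_i/\theta_{ii}$ is supported on $J$. Therefore

$$
F_i(w_i)\ge1+\log\|Aw_i/w_{ii}\|^2\ge1+\log(Bz_i/\theta_{ii}),
$$

which gives $g_i\le-\log t$.

The squared distance from column $i$ to the span of $A_J$ has the law of $\sigma^2\chi^2_{n-d}/n$, with $\sigma^2\ge1/\kappa$. Since $\mathbb P(\chi^2_{n-d}\le t)\le t^{(n-d)/2}$, whp these squared distances are all at least $t/(\kappa n)$. Taking $i$ to index a largest entry of $u$ proves (12). ∎

**Spurious Edges and Cliques.** We next construct the two competitors. The constant 4 below is the familiar one for the largest sample correlation [12].

**Lemma 2.** *Whp there are $n^3$ disjoint pairs of null vertices whose sample correlations satisfy $-\log(1-\hat r^2)\ge(4-o(1))\Lambda/n$.*

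*Proof.* Choose $n^3$ disjoint batches of null columns, each consisting of two groups of size $P=p^{1-o(1)}$. In one batch, the $P^2$ correlations between the groups are pairwise independent by rotational invariance. Define $t$ by $t^{(n-1)/2}=n^5/P^2$. By (5), the expected number of these correlations with $1-\hat r^2\le t$ is at least $n^4$. Chebyshev's inequality bounds the probability that there is none by $n^{-4}$. A union bound over batches finishes the proof. ∎

For cliques we use a weighted second moment calculation. A related use of second moments, for binary regression on pure noise, appears in [13].

**Lemma 3.** *Suppose that $m/n\to\mu>0$. Whp there is a vector $v$ supported on $m$ null vertices, with nonzero entries between $c/\sqrt n$ and $C/\sqrt n$, such that $\|Av\|^2\le p^{-2\alpha(\mu)+o(1)}$. Every row of the block $vv^T/\|Av\|^2$ on these vertices has gain at least $2\Lambda(\alpha(\mu)-o(1))$.*

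*Proof.* Standardize $m$ disjoint groups of $P=\lfloor p/(2m)\rfloor$ null columns of $X$ to obtain a standard Gaussian matrix $Z$. Let $\mathcal V$ be the set of unit vectors in $\mathbb R^m$ with entries in $[1/(2\sqrt m),2/\sqrt m]$. It contains the normalization of $[1,2]^m$, a cube of Gaussian measure at least $8^{-m}$. Thus its normalized spherical measure is at least $8^{-m}$.

Draw a unit vector $u$ by choosing one index uniformly from each group and placing a uniform element of $\mathcal V$ on these indices. Define

$$
\vartheta=2(P/16)^{-2m/(n-m+2)}=p^{-2\alpha(\mu)+o(1)},\qquad Y=\mathbb E_u\,e^{-\|Zu\|^2/(2\vartheta)}.
$$

Let $u'$ be an independent copy of $u$, and let $\omega=u^Tu'$. Gaussian integration gives

$$
\mathbb EY=(1+1/\vartheta)^{-n/2},\qquad\frac{\mathbb EY^2}{(\mathbb EY)^2}=\mathbb E\Big(1-\frac{\omega^2}{(1+\vartheta)^2}\Big)^{-n/2}.
$$

We split the last expectation according to the number $j$ of common indices. The case $j=0$ contributes at most 1.

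Each value $1\le j<m$ has probability at most $(m/P)^j$. In this case $\omega\le4j/m$ and $1-\omega^2\ge1/(4m)$. The integrand is at most $e^{2nj/m}$ if $j\le m/8$, and at most $(4m)^{n/2}$ otherwise. Both bounds are at most $n^{Cj}$, so these cases contribute $o(1)$ in total.

For $j=m$, which has probability $P^{-m}$, use $1-\omega^2/(1+\vartheta)^2\ge\max\{1-\omega^2,\vartheta/2\}$. If the coefficients of $u'$ were uniform on the whole sphere, (5) in dimension $m$ would give $\mathbb E(1-\omega^2)^{-(m-2)/2}\le m$. Hence this case contributes at most

$$
P^{-m}(2/\vartheta)^{(n-m+2)/2}\,8^mm=m2^{-m}.
$$

By Chebyshev's inequality, whp $Y\ge\mathbb EY/2$. Some admissible $u$ then satisfies

$$
\|Zu\|^2\le\vartheta\big(n\log(1+1/\vartheta)+2\log2\big)\le n^3\vartheta.
$$

Take $v_i=u_i/\sqrt{\Sigma_{ii}}$. In the stated block, $q_i=1$ and $w_{ii}=v_i^2/\|Av\|^2$, which gives the bound on the gain. ∎

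**Bounding the Total Gain.** Lemma 1 says nothing about degrees above $n$. The next lemma compensates for this: by symmetry, a single row of large norm forces many vertices to have high degree.

**Lemma 4.** *Whp the following holds for every minimizer $W$ of (1) or (2). Each row satisfies*

$$
\|w_j\|\le n^6e^{2\Lambda\alpha(x_j)}.\tag{13}
$$

*Define $T$ by $\max_i\|w_i\|=n^{12}e^{2\Lambda T}$. If $T\ge1/2$, the set $H=\{i:x_i>T/(2+T)\}$ and the number $\beta=n^{-1}\sum_{i\in H}x_i$ satisfy*

$$
\frac{|H|}n>\frac T{1+T},\qquad\frac1{15}\le\frac{T^2}{(1+T)(2+T)}\le\beta\le\mu^2+o(1).\tag{14}
$$

*In particular, $T\le C$.*

*Proof.* By (3), $\|Aw_j\|^2\le n^2w_{jj}\le n^2\|w_j\|$. Combining this with (12) gives (13).

Let $T\ge1/2$ and suppose that $|H|\le nT/(1+T)$. Rows outside $H$ have $\alpha(x_j)\le T/2$, so their norms are at most $n^6e^{\Lambda T}$. For $i\in H$, split $w_i=u+v$ into its parts inside and outside $H$. Each of the at most $n^2$ nonzero entries of $v$ belongs to a row outside $H$. Thus $\|v\|$ and $\|Av\|$ are at most $n^9e^{\Lambda T}$. Since $\alpha(|H|/n)\le T$ and $w_{ii}\le\|u\|$, (12) gives

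$$
\|u\|\le n^2e^{\Lambda T}\big(n\sqrt{\|u\|}+n^9e^{\Lambda T}\big).
$$

It follows that every row has norm at most $4n^{11}e^{2\Lambda T}$, contradicting the definition of $T$. This proves the lower bounds in (14).

The upper bound follows from $\sum_id_i\le2(k+k_0)$, because $x_i=(1+o(1))d_i/n$ on $H$. As $\mu<1$, (14) bounds $T$. ∎

**Lemma 5.** *Let $b=\max\{\mu,1/3\}$. Whp every minimizer of (1) satisfies*

$$
\sum_{d_i\ge2}g_i\le\Big(\frac2{1-b}+o(1)\Big)\frac\Lambda n\sum_{d_i\ge2}d_i.\tag{15}
$$

*For each fixed $\epsilon>0$, if $T\ge\alpha(b)+\epsilon$, the right side can be lowered by $c_\epsilon\Lambda n$, where $c_\epsilon>0$.*

*Proof.* If $d_i\ge2$ and $x_i\le b$, Lemma 1 gives

$$
\frac{g_i}{2\Lambda}\le\frac{d_i}n\cdot\frac{1+1/d_i}{1-x_i}\le\frac{d_i}n\Big(\frac1{1-b}+o(1)\Big).\tag{16}
$$

For the last step, treat $d_i\le\sqrt n$ and $d_i>\sqrt n$ separately and use $1/(1-b)\ge3/2$. Since $g_i\le\log w_{ii}+C$, every row also satisfies

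$$
g_i/(2\Lambda)\le\min\{\alpha(x_i),T\}+o(1).\tag{17}
$$

*Case 1: $T\le\alpha(b)$.* If $x_i>b$, then $T\le x_i/(1-b)$. By (17), the final bound in (16) holds for these rows too, and (15) follows.

*Case 2: $T>\alpha(b)$.* Now $T>1/2$, so (14) applies. Put $\tau=T/(2+T)$. If $\tau>b$, then (14) gives

$$
b^2+o(1)\ge\beta\ge\frac{2\tau^2}{1+\tau}>\frac{2b^2}{1+b},
$$

which is impossible. Hence (16) covers all rows outside $H$ with $d_i\ge2$.

The chord of the convex function $\alpha$ between $\tau$ and $T/(1+T)$ gives

$$
\min\{\alpha(x),T\}\le\frac{(1+T)(2+T)}2\,x-\frac{T^2}2\quad\text{for all }x\ge\tau.
$$

Sum (17) over $H$, using $|H|=O(n)$, (14), and $\beta\le b^2+o(1)$. We obtain

$$
\frac1{2\Lambda n}\sum_{i\in H}g_i\le\beta\phi(T)+o(1),\qquad
\phi(T):=\frac{(1+T)(2+T)}2-\frac{T^3}{2b^2(1+T)}.
$$

Direct calculation shows that

$$
\phi'(T)=\frac{2T+3}2\Big(1-\frac{T^2}{b^2(1+T)^2}\Big),\qquad\phi(\alpha(b))=\frac1{1-b}.
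$$

Thus $\phi$ decreases strictly beyond $\alpha(b)$. Both assertions follow, since $\beta\ge1/15$ and $n^2\beta=(1+o(1))\sum_{i\in H}d_i$. ∎

**Exchanging Edges.** Call a component of $G$ *trivial* if it is a single vertex, or a single edge that is not an edge of $\Theta$. Let $V$ be the union of the other components, and let $M$ be the number of edges of $G$ in $V$. At a minimizer, these edges must be about as useful as the pairs in Lemma 2.

**Lemma 6.** *Let $(\Phi,\gamma)$ be $(F,8)$ or $(\ell,4)$. Whp every minimizer of the corresponding problem satisfies*

$$
\Phi_V(\Theta)-\Phi_V(W)\ge\Phi_V(\Theta^\circ)-\Phi_V(W)\ge\big((\gamma-o(1))M-Ck_0\big)\frac\Lambda n.
$$

*Proof.* The first inequality follows from the definition of $\Theta^\circ$. For the second, let $M'\ge M-k_0$ be the number of edges of $W$ in $V$. Replace this block by that of $\Theta^\circ$.

If $M'\ge k_0$, spend the $M'-k_0$ released edges on pairs from Lemma 2 that avoid the active vertices. At least $n^3-n^2$ such pairs exist, and each lowers $\Phi$ by at least $(\gamma-o(1))\Lambda/n$.

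If $M'<k_0$, then $M<2k_0$. Restore feasibility by deleting at most $k_0$ trivial edges. By (10), each deletion costs at most $C\Lambda/n$.

In either case, optimality of $W$ gives the claim. ∎

We can now prove the main result.

**Theorem 3.** *Under Assumption 1, whp every minimizer $W$ of (1) has the following properties.*

1. *If $\mu<1/2$, all but $Ck_0$ of its edges are isolated, and $\mathcal E(W)\le Ck\log p/n$. If also $k_0\log p=o(n)$, then*
$$
\|W-\Theta\|\le C\sqrt{(k_0+1)\log p/n}.\tag{18}
$$
2. *If $\mu>0$, then*
$$
F(\Theta^\circ)-F(W)=\frac{4k\log p}n\Big(\max\Big\{2,\frac1{1-\mu}\Big\}+o(1)\Big).
$$
3. *If $\mu>1/2$, a set $J$ of $(1+o(1))\sqrt{2k}$ vertices contains $(1-o(1))k$ edges of $W$, and*
$$
w_{ii}=p^{2\mu/(1-\mu)+o(1)}\ \ (i\in J),\qquad\|W-\Theta\|=p^{2\mu/(1-\mu)+o(1)}.
$$

*Proof.* By Lemma 1, a row of degree one has gain at most $(4+o(1))\Lambda/n$.

*Part 1.* Here $2/(1-b)<4$. Every edge in $V$ that is not an edge of $\Theta$ has an endpoint of degree at least two, so $\sum_{d_i\ge2}d_i\ge M-k_0$. Lemma 5 therefore gives

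$$
\sum_{i\in V}g_i\le\big((8-c+o(1))M+ck_0\big)\Lambda/n.
$$

Comparing this with (11) and Lemma 6 yields $M\le Ck_0$.

If $k_0=0$, then $V$ is empty. Otherwise apply Theorem 2, with budget $M$, to the matrix that equals $W$ on $V$ and $\Theta$ elsewhere. Its hypothesis holds because $M=o(n^2/\log^2p)$. Together with Lemma 6, it gives

$$
\sum_{i\in V}\rho(\|w_i-\theta_i\|)\le Ck_0\Lambda/n.\tag{19}
$$

On each trivial component, $W$ is the inverse of the corresponding block of $S$. By (10), its spectral error there is at most $C\sqrt{\Lambda/n}$. This proves the bound on $\mathcal E(W)$. If $k_0\Lambda/n\to0$, the left side of (19) equals $\|(W-\Theta)_{VV}\|_F^2$, and (18) follows.

*Part 2.* The upper bound follows from (11), Lemma 5 and $\sum_id_i\le(2+o(1))k$. For the lower bound, modify $\Theta^\circ$ in two ways. Adding $k-k_0$ pairs from Lemma 2 lowers $F$ by at least $(8-o(1))k\Lambda/n$. Inserting the block from Lemma 3, with $m=\lfloor\sqrt{2(k-k_0)}\rfloor$, lowers it by at least

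$$
2m\Lambda(\alpha(\mu)-o(1))=\Big(\frac4{1-\mu}-o(1)\Big)\frac{k\Lambda}n.
$$

*Part 3.* Now $b=\mu$ and $1/(1-\mu)>2$. Part 2 and the last assertion of Lemma 5 force $T\le\alpha(\mu)+o(1)$. For active $i$, put $\psi_i=ng_i/(2\Lambda d_i)$. Lemma 1 and (17) give

$$
\psi_i\le\psi(x_i)+o(1),\qquad\psi(x):=\max\Big\{2,\frac{\min\{\alpha(x),\alpha(\mu)\}}x\Big\}.
$$

The function $\psi$ has maximum $1/(1-\mu)$ at $x=\mu$. Outside any neighborhood of $\mu$, it stays a fixed amount below this maximum. On the other hand, (11) and Part 2 give

$$
\sum_{i\text{ active}}d_i\psi_i=\frac{(2+o(1))k}{1-\mu},\qquad\sum_id_i\le(2+o(1))k.
$$

There is therefore a set $J$ with $\sum_{i\in J}d_i=(2+o(1))k$ on which $x_i\to\mu$ and $\psi_i\to1/(1-\mu)$ uniformly. It has $(\mu+o(1))n$ vertices. The other vertices have total degree $o(k)$, and $k_0=o(k)$, so $J$ contains $(1-o(1))k$ edges of $W$.

On $J$ we have $g_i=2\Lambda(\alpha(\mu)+o(1))$, while

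$$
g_i-C\le\log w_{ii}\le2\Lambda T+12\log n.
$$

This gives the stated size of $w_{ii}$. Finally, each component has at most $n^2$ vertices, so $\max_iw_{ii}\le\|W\|\le n\max_i\|w_i\|$. The spectral estimate follows. ∎

**Remark 1.** Stationarity alone does not give Part 1. Take $\Theta=I$ and $k=\binom m2$, with $m/n\to\mu\in(0,1/2)$. Let $J$ be the support in Lemma 3, and replace that block of $\Theta^\circ$ by $S_{JJ}^{-1}$. The resulting matrix minimizes $F$ on its support and almost surely has exactly $K$ nonzero entries. It is therefore basic feasible in the sense of [14], and $\bar L$-stationary for some $\bar L$, which is the condition considered in [1]. Its objective value is below $F(\Theta)$, yet its norm is at least $p^{2\alpha(\mu)-o(1)}$. In particular, (6) fails in this regime at every budget proportional to $n^2$.

## 5 Comparison with the Gaussian Likelihood

The likelihood rewards a near-dependence once, whereas the pseudo-likelihood rewards it in every row involved. To show that this difference removes the transition, we prove that the large part of a minimizer of (2) has bounded rank. In this section, fix $\epsilon=1/200$ and $b'=(1+\mu)/2$.

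**Lemma 7.** *There is a constant $r$ for which the following holds whp. If $|H|\le2n/\epsilon$, no $r$-dimensional subspace of $\mathbb R^H$ spanned by $b'n$-sparse vectors satisfies $\|Au\|\le p^{-\epsilon}\|u\|$ throughout.*

*Proof.* Let the columns of $Q\in\mathbb R^{H\times r}$ be an orthonormal basis of such a subspace, and let $Qy_1,\dots,Qy_r$ be a sparse basis. For $j\in H$, put $P_j=\{a:(Qy_a)_j\ne0\}$. Then $\sum_j|P_j|\le rb'n$.

Row $j$ of $Q$ lies in the space orthogonal to $\{y_a:a\notin P_j\}$, which has dimension $|P_j|$. There are at most $2^r$ such spaces. Describe $Q$ by an orthonormal basis of each space and by the coordinates of each row. This takes at most $2^rr^2+rb'n$ numbers in $[-1,1]$.

Round these numbers to multiples of $p^{-\epsilon}$, obtaining a matrix $Q^\sharp$. Then $\|Q-Q^\sharp\|_F\le C\sqrt n\,p^{-\epsilon}$. Hence $Q^\sharp$ has least singular value at least $1/2$, and (10) gives $\|A_HQ^\sharp\|\le n^2p^{-\epsilon}$. Counting $H$, the sets $P_j$ and the rounded numbers gives at most $p^{(2/\epsilon+\epsilon rb'+o(1))n}$ possible pairs $(H,Q^\sharp)$.

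For a fixed pair, the rows of $A_HQ^\sharp$ are independent Gaussian vectors with covariance at least $I/(4\kappa n)$. Bounding their density shows that $\|A_HQ^\sharp\|\le n^2p^{-\epsilon}$ has probability at most $(n^3p^{-\epsilon})^{rn}$. A union bound proves the lemma for any $r>2/(\epsilon^2(1-b'))$. ∎

We keep the notation $V,M$ from Lemma 6, and put $N=|V|\le2M\le n^2$.

**Lemma 8.** *Whp every minimizer of (2) satisfies $W_{VV}=UU^T+W'$, where $U$ has $2r$ columns and at most $CM/n$ nonzero rows. The entries of $U$ and $W'$ are bounded in absolute value by $p^C$ and $p^{13\epsilon}$, respectively.*

*Proof.* Let $H=\{i\in V:x_i>\epsilon\}$, so $|H|\le4M/(\epsilon n)\le2n/\epsilon$. By (13) and symmetry, all entries outside $H\times H$ are at most $p^{3\epsilon}$ in absolute value. Since $\operatorname{tr}(S_{VV}W_{VV})=N$, it follows that $\operatorname{tr}(S_{HH}W_{HH})\le p^{4\epsilon}$. Writing $W_{HH}=YY^T$, we have $\|A_HY\|\le p^{2\epsilon}$.

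Split $H$ into $H_1=\{i\in H:x_i>b'\}$ and $H_2=H\setminus H_1$. The bound on the total degree gives $|H_1|\le b'n$. Subscripts on $Y$ select rows.

Suppose that the $r$th largest singular value of $Y_{H_2}$ is at least $p^{4\epsilon}$. Apply the Cauchy–Binet formula to its top $r$ left singular vectors. This gives $I\subset H_2$ with $|I|=r$ such that the least singular value of $Y_I$ is at least $p^{4\epsilon}|H|^{-r/2}\ge p^{3\epsilon}$. For $z$ in the row space of $Y_I$, we then have $\|A_HYz\|\le p^{-\epsilon}\|Yz\|$. These vectors $Yz$ form an $r$-dimensional space spanned by the columns of $W_{HH}$ indexed by $I$. Those columns are $b'n$-sparse, contradicting Lemma 7.

Consequently $\|Y_{H_2}z\|\le p^{4\epsilon}\|z\|$ on a subspace $\mathcal Z$ of codimension less than $r$. On $\mathcal Z$, the triangle inequality gives $\|A_{H_1}Y_{H_1}z\|\le p^{5\epsilon}\|z\|$. Every vector in $\mathbb R^{H_1}$ is $b'n$-sparse. Thus Lemma 7 shows that the restriction of $Y_{H_1}$ to $\mathcal Z$ has fewer than $r$ singular values above $p^{6\epsilon}$.

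It follows that $W_{HH}$ has at most $2r$ eigenvalues above $4p^{12\epsilon}$. Let $UU^T$ be the corresponding spectral part, padded with zeros. Lemma 4 bounds the entries of $U$. ∎

**Theorem 4.** *Let Assumption 1 hold with any $\mu<1$, and suppose that $k_0\log p=o(n)$. Whp every minimizer of (2) has at most $Ck_0$ non-isolated edges and satisfies (18).*

*Proof.* Trivial components are handled by (10) as before, so assume that $M\ge1$. Stationarity in the diagonal entries gives $(W^{-1})_{ii}=S_{ii}$, and hence $W_{VV}\succeq cn^{-2}I$. Round this block to multiples of $n^{-10}$, obtaining $W^\sharp$. The spectral change is at most $n^{-8}$. Therefore $W^\sharp\succ0$ and $|\ell_V(W^\sharp)-\ell_V(W)|\le1/n$.

We count the possible pairs $(V,W^\sharp)$ for given $N$ and $M$. There are at most $p^N$ choices of $V$ and $N^{2M}$ choices of its graph. Round the matrix $U$ from Lemma 8 to a grid of mesh $p^{-C}$, with $C$ large, obtaining $U^\sharp$. This leaves at most $2^Np^{O(M/n)}$ choices. Each of the at most $3M$ free entries of $W^\sharp$ is within $2p^{13\epsilon}$ of the corresponding entry of $U^\sharp U^{\sharp T}$, and so takes at most $p^{14\epsilon}$ values. Thus $(V,W^\sharp)$ belongs to a deterministic family of size at most $p^{N+0.22M}$.

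For a fixed pair in which $V$ contains all non-null vertices and $W^\sharp\succ0$, the quantity

$$
\exp\Big(\frac n2\big(\ell_V(\Theta)-\ell_V(W^\sharp)\big)\Big)
$$

is a likelihood ratio with mean one. By Markov's inequality it is at most $p^{N+0.23M}$ for all pairs, outside an event of probability at most $\sum_{M\ge1}2Mp^{-0.01M}=o(1)$. Hence

$$
\ell_V(\Theta)-\ell_V(W)\le(2N+M/2)\Lambda/n.
$$

Each component in $V$ has at least two edges or is a single edge of $\Theta$, so $N\le3M/2+k_0$. Lemma 6 now gives

$$
(4-o(1))M-Ck_0\le 3.5M+2k_0.
$$

Thus $M\le Ck_0$.

We finish with the local argument of [8]. Put $E=(W-\Theta)_{VV}$ and $\eta=\sqrt{k_0\Lambda/n}=o(1)$. Let $\lambda_j$ be the eigenvalues of $\Sigma_{VV}^{1/2}W_{VV}\Sigma_{VV}^{1/2}$. The matrix $E$ has $O(k_0)$ nonzero entries, so Lemma 6 and (10) give

$$
\begin{aligned}
C\eta^2\ge\ell_V(W)-\ell_V(\Theta)&=\operatorname{tr}\big((S-\Sigma)_{VV}E\big)+\sum_j(\lambda_j-1-\log\lambda_j)\\
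&\ge c\rho(\|E\|_F)-C\eta\|E\|_F.
\end{aligned}
$$

Therefore $\|E\|_F\le C\eta$, which proves (18). ∎

## 6 Conclusions

A cardinality constraint alone regularizes the symmetric pseudo-likelihood at budgets far larger than the sample size. Under Assumption 1, it stops doing so at $n^2/8$ edges, a quarter of the budget at which minimizers cease to exist. The likelihood has the same existence threshold but no earlier failure. For sufficiently sparse true graphs, the critical sample sizes are thus $2\sqrt{2k}$ for (1) and $\sqrt{2k}$ for (2).

Theorem 2 holds in every dimension, while the sharp constants are proved only when $p$ grows faster than every power of $n$. The threshold for polynomial $p$ remains open. Theorem 3 also concerns global minimizers, and it would be useful to know whether hard thresholding methods can find the spurious clique in polynomial time.

## References

[1] M. Bergamaschi, A. Cristofari, V. Kungurtsev, F. Rinaldi. Probabilistic iterative hard thresholding for sparse learning. arXiv:2409.01413 (2024).

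[2] K. Behdin, W. Chen, R. Mazumder. Sparse Gaussian graphical models with discrete optimization: computational and statistical perspectives. arXiv:2307.09366 (2023).

[3] J. Besag. Statistical analysis of non-lattice data. *The Statistician* 24, 179–195 (1975).

[4] S. L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. *Scand. J. Statist.* 20, 263–270 (1993).

[5] E. Ben-David. Sharp lower and upper bounds for the Gaussian rank of a graph. *J. Multivariate Anal.* 139, 207–218 (2015).

[6] E. Gross, S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli* 24 (2018).

[7] B. Roycraft, B. Rajaratnam. Pseudo-likelihood estimators for graphical models: existence and uniqueness. arXiv:2311.15528 (2023).

[8] A. J. Rothman, P. J. Bickel, E. Levina, J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2, 494–515 (2008).

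[9] T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106 (2011).

[10] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland (2001).

[11] J. Fan, Q.-M. Shao, W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* 46 (2018).

[12] T. T. Cai, T. Jiang. Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *Ann. Statist.* 39 (2011).

[13] D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* 50 (2022).

[14] A. Beck, Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23 (2013).
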